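# Convergence in Expectation of FastSLAM 2.0: A Short Proof for Unbiased Starts and a Correction for Biased Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

This article revisits the theorem that single-particle FastSLAM 2.0 converges in expectation to the correct map in linear-Gaussian SLAM, provided one feature is known and all features are observed infinitely often. The theorem does not say how the filter is started. For an unbiased start, we prove it by a two-line induction, for every fixed order of observations and all positive definite noise covariances. For an arbitrary start, which the original argument permits, we show that it is false. We then give a short proof for arbitrary starts under two further assumptions: the covariances are diagonal in common coordinates, with noise variances bounded above and away from zero, and a positive fraction of each feature's sightings closely follow a sighting of the known feature. Counterexamples show that neither assumption can be dropped.

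## 1 Introduction

In simultaneous localization and mapping (SLAM), a robot estimates its own position together with the positions of the features around it. For linear models, the convergence of the Kalman filter solution was studied by Dissanayake et al. [3]. That filter stores the correlations between all features. FastSLAM 2.0 with one particle stores none of them, so a convergence guarantee for it is of particular interest.

Such a guarantee was stated by Montemerlo et al. [5], and again as the main theorem of Thrun et al. [7, Section 7]. It asserts that in linear-Gaussian SLAM the single-particle filter converges in expectation to the correct map, if one feature is known in advance and every feature is observed infinitely often. The argument in [7, Appendix B] uses three lemmas that compare pose errors with map errors, followed by a discussion of how the two reduce each other. We know of no essentially different proof.

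One limitation of this result is that it leaves the initial errors unspecified. If they have mean zero, the theorem holds as stated and needs almost no argument (Theorem 1). If they are arbitrary, the theorem is false, even in one dimension with unit variances (Theorem 3). **We therefore do not prove the statement for arbitrary starts under its original hypotheses: no such proof exists.** We prove it under added assumptions on the covariances and on the order of observations (Theorem 2). These hold, for example, when the noise covariances are constant, the initial map contains only the known feature, and that feature is seen at bounded intervals.

The proofs rest on one observation: each update of the expected errors is a weighted average. The recursion for these errors, and the idea of following the largest one, are taken from [5, 7]. That a linear filter preserves unbiasedness is classical [1]. The monotonicity of the maximum under averaging and the role of bounded communication intervals come from the consensus literature [4, 6, 8]. Our first counterexample is in the spirit of Moreau's example with growing intervals [6], although here the cause is a gain that tends to zero. The overconfidence of FastSLAM behind this effect was studied experimentally by Bailey et al. [2]. None of these results is used below.

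## 2 The Linear-Gaussian SLAM Problem

The pose $s_t$ and the features $\theta_1,\dots,\theta_N$ lie in $\mathbb R^d$. Motion and measurements obey

$$s_t=s_{t-1}+u_t+\delta_t,\qquad z_t=\theta_{n_t}-s_t+\varepsilon_t. \tag{1}$$

Here $u_t$ is the control. The noises $\delta_t,\varepsilon_t$ are independent centered Gaussians with given positive definite covariances $P_t,R_t$. As in the analysis of [7], the *schedule* $n_1,n_2,\dots$ is a fixed sequence, and the filter knows which feature it observes.

The particle holds a pose $x_t$, and a mean $\mu_{n,t}$ and covariance $\Sigma_{n,t}$ for each feature in its map. Put $\hat x_t=x_{t-1}+u_t$ and $n=n_t$. If feature $n$ is already in the map, define the gains

$$A_t=P_t(P_t+R_t+\Sigma_{n,t-1})^{-1},\qquad K_t=\Sigma_{n,t-1}(\Sigma_{n,t-1}+R_t)^{-1}. \tag{2}$$

The update is then

$$
\begin{aligned}
x_t&=\hat x_t+A_t(\mu_{n,t-1}-z_t-\hat x_t)+\xi_t,\\
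\mu_{n,t}&=\mu_{n,t-1}+K_t(z_t+y_t-\mu_{n,t-1}),\\
\Sigma_{n,t}&=(I-K_t)\Sigma_{n,t-1},
\end{aligned}\tag{3}
$$

where $\xi_t$ is independent centered Gaussian sampling noise. These are Equations (55) and (96)–(98) of [7], rewritten using $(Q^{-1}+P^{-1})^{-1}Q^{-1}=P(P+Q)^{-1}$. Equation (98) there takes $y_t=\hat x_t$, while the derivation in its Section 5.2 conditions on the sampled pose $y_t=x_t$. All our results hold for either convention.

If feature $n$ is new, the filter sets $x_t=\hat x_t+\xi_t$, $\mu_{n,t}=z_t+x_t$ and $\Sigma_{n,t}=R_t$. Features that are not observed are left unchanged. With one particle, resampling has no effect.

The known feature, or *anchor*, is feature 1. It enters the initial map with $\mu_{1,0}=\theta_1$ and $\Sigma_{1,0}=0$, so its estimate never moves. The initial map may contain other features, with given positive definite covariances. Initial errors are assumed to have finite means.

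## 3 The Expected Errors

Define the *biases* of the pose and the map by

$$a_t=E[x_t-s_t],\qquad b_{n,t}=E[\mu_{n,t}-\theta_n].$$

As in [7], convergence in expectation means that these tend to zero. The start is *unbiased* if $a_0=0$ and $b_{n,0}=0$ for every feature in the initial map. A robot that knows its initial pose and the anchor, and nothing else, has an unbiased start.

Equation (1) gives

$$\hat x_t-s_t=(x_{t-1}-s_{t-1})-\delta_t,\qquad z_t+w-\mu_{n,t-1}=(w-s_t)-(\mu_{n,t-1}-\theta_n)+\varepsilon_t$$

for $n=n_t$ and any $w$. We use this in (3) with $w=\hat x_t$ and $w=y_t$. The gains are not random, so taking expectations yields

$$a_t=(I-A_t)\,a_{t-1}+A_t\,b_{n,t-1}, \tag{4}$$

$$b_{n,t}=(I-K_t)\,b_{n,t-1}+K_t\,a_{t'}. \tag{5}$$

Here $t'=t-1$ if $y_t=\hat x_t$, and $t'=t$ if $y_t=x_t$. For a new feature we obtain instead

$$a_t=b_{n,t}=a_{t-1}. \tag{6}$$

## 4 Convergence of FastSLAM 2.0

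In Theorems 1–3 the filter has one particle. The first result is the theorem of [7] for an unbiased start. It includes the remark made there about maps with no known feature.

**Theorem 1.** *Suppose the initial pose and all features in the initial map have the same bias $e$. Then the pose and all mapped features have bias $e$ at all times. In particular:*

1. *If one feature is known, the start is unbiased, and all features are observed infinitely often, then FastSLAM 2.0 converges in expectation to the correct map. Indeed, $E[\mu_{n,t}]=\theta_n$ from the first sighting of feature $n$ onward.*
2. *If the initial map is empty, then for any initial pose the expected map is correct up to the common offset $a_0$.*

To remove an initial bias, the filter needs more. Call a sighting at time $t$ *$W$-anchored* if the anchor was observed at one of the times $t-W,\dots,t-1$. We use two assumptions.

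**(C)** For some invertible matrix $T$, all matrices $TP_tT^\top$, $TR_tT^\top$ and $T\Sigma_{n,0}T^\top$ are diagonal. The diagonal entries of the first two families lie in a fixed compact subinterval of $(0,\infty)$.

**(S)** For some $W$ and every $n\ge2$, the proportion of $W$-anchored sightings among the first $k$ sightings of feature $n$ has a positive lower limit as $k\to\infty$.

**Theorem 2.** *Suppose one feature is known, all features are observed infinitely often, and (C) and (S) hold. Then, from any start, $a_t\to0$ and $b_{n,t}\to0$ for every $n$.*

Both proofs are in Appendix A.

Assumption (C) holds whenever $P_t=P$ and $R_t=R$ are constant and the initial map contains only the anchor. To see this, take $T=U^\top R^{-1/2}$, where the orthogonal matrix $U$ diagonalizes $R^{-1/2}PR^{-1/2}$. The matrices $P$ and $R$ need not commute.

Assumption (S) holds whenever the anchor is seen at bounded intervals, however rarely the other features recur. It also holds for almost every schedule generated by an irreducible Markov chain on the features. In that case some path of fewer than $N$ steps leads from feature 1 to feature $n$, and by the ergodic theorem this path recurs with positive frequency.

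## 5 Failure of Convergence From a Biased Start

Neither assumption can be deleted from Theorem 2. The following result is proved in Appendix B.

**Theorem 3.** *Let the initial map contain only the anchor.*

1. *Let $d=1$, $P_t=R_t=1$ and $a_0>0$. Suppose the sightings of feature 2 form runs of $4,16,64,\dots$ consecutive time steps, the first beginning at time $\tau+1$. Whatever is observed between the runs, $b_{2,t}\ge a_\tau/3>0$ for all $t>\tau$.*
2. *Let $d=N=2$, with the schedule $1,1,2,1,1,2,\dots$ There are positive definite covariances $P_t,R_t$ of period three and an initial pose bias for which $\|b_{2,t}\|\to\infty$.*

For a concrete instance of part 1, take $N=2$ and $a_0=1$, begin with the first run, and observe the anchor once after each run. All hypotheses of the theorem in [7] hold, yet $b_{2,t}\ge1/3$ forever.

Part 1 also shows that, for $N\ge3$ and unit variances, bounded intervals are the exact condition on the anchor's sighting times alone. If these times have unbounded gaps, place the runs in sufficiently long gaps and cycle through features $3,\dots,N$ in the remaining free steps. Every feature then recurs, and convergence fails.

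The examples locate two gaps in the argument of [7]. Its last step concludes that an error tends to zero because it is reduced infinitely often, but in part 1 the reductions have a small sum. It also treats $I-A_t$ as a contraction, but in part 2 no single norm makes all these matrices contractions.

## 6 Discussion

This article showed that the convergence theorem for FastSLAM 2.0 combines two claims. An unbiased filter stays unbiased, with no condition on the fixed schedule or the covariances. A biased filter forgets its bias under (C) and (S), but not in general.

Theorem 1 suggests a simple remedy for an unknown initial pose. Run the filter from an empty map, treating feature 1 as unknown, and report $\mu_{n,t}-\mu_{1,t}+\theta_1$. The common offset cancels, so this estimate is unbiased as soon as both features have been seen.

Several questions are left open. We have not characterized the individual schedules for which a biased filter converges. We have also not treated schedules that depend on the noise, or biased starts with several particles. For an exact start, several particles are covered by Corollary 1 in Appendix A.

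## Appendix A: Convergence

**Proof of Theorem 1.** In each of (4), (5) and (6), the coefficients on the right sum to the identity. So if all biases equal $e$ before a step, they all equal $e$ after it. Part 1 is the case $e=0$, and part 2 is the case $e=a_0$. *qed.*

**Proof of Theorem 2.** In the coordinates given by $T$, all covariances and gains stay diagonal, so we may take $d=1$. Restart the clock once every feature is in the map; this does not affect (S). The variances $\Sigma_{n,t}$ never increase. By (2) and (C), there is therefore a $c>0$ with $c\le A_t\le1-c$, and also $0\le K_t\le1$. Thus (4) and (5) are convex combinations, and

$$m_t=\max\{|a_t|,|b_{1,t}|,\dots,|b_{N,t}|\}$$

is nonincreasing. Let $L$ be its limit. We show that $L\le\lambda L$ for some $\lambda<1$.

*The anchor lowers the pose bias.* Suppose the anchor is seen at time $\tau$. Since its bias is zero, (4) gives $m_{\tau-1}-|a_\tau|\ge c\,m_{\tau-1}$. At each later step, (4) gives $m_{\tau-1}-|a_t|\ge c\,(m_{\tau-1}-|a_{t-1}|)$. Hence

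$$|a_t|\le(1-c^{W+1})\,m_{\tau-1}\qquad\text{for }\tau\le t\le\tau+W. \tag{7}$$

*The map averages the pose biases.* Let $n\ge2$. At a sighting of feature $n$ we have $1-K_t=\Sigma_{n,t}/\Sigma_{n,t-1}$ and $K_t=\Sigma_{n,t}/R_t$. Dividing (5) by $\Sigma_{n,t}$ and summing gives

$$b_{n,t}=\frac{\Sigma_{n,0}^{-1}\,b_{n,0}+\sum_j R_j^{-1}\,a_{j'}}{\Sigma_{n,0}^{-1}+\sum_j R_j^{-1}}, \tag{8}$$

where $j$ runs over the sightings of feature $n$ up to time $t$. The denominator tends to infinity, so any finite number of terms is negligible. By (C) and (S), the $W$-anchored sightings eventually carry at least a fixed fraction $\rho>0$ of the weight, for every $n\ge 2$. Along these sightings, $\limsup|a_{j'}|\le(1-c^{W+1})L$ by (7). Along all sightings, $\limsup|a_{j'}|\le L$. Therefore

$$\limsup_t|b_{n,t}|\le\lambda L,\qquad \lambda=1-\rho\,c^{W+1}<1.$$

*The pose follows the map.* Fix $\ell>\lambda L$. Eventually all $|b_{n,t}|$ are at most $\ell$. From then on, by (4), each step reduces $\max\{|a_t|-\ell,0\}$ to at most $1-c$ times its previous value. So $\limsup|a_t|\le\ell$, and hence $L\le\ell$. Letting $\ell$ decrease to $\lambda L$ gives $L\le\lambda L$, so $L=0$. *qed.*

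With several particles, resampling depends on the errors, so (4) and (5) no longer apply. A symmetry argument replaces them. The importance weight of a particle is a centered Gaussian density, with nonrandom covariance, evaluated at its innovation $z_t+\hat x_t-\mu_{n_t,t-1}$. For a new feature the weight is a constant [7, Equations (61) and (71)].

**Corollary 1.** *Part 1 of Theorem 1 extends to any finite number of particles, if each starts at the true pose with only the anchor in its map.*

**Proof of Corollary 1.** Generate the resampling choices from independent uniform variables. Keep these fixed, and negate all motion, measurement and sampling noises. By induction on $t$, every error and innovation is negated, while the weights and resampling choices are unchanged. The negation preserves the joint law, so every error has a symmetric distribution. Each error is integrable, because it equals one of finitely many fixed linear combinations of Gaussians, one for each possible ancestry of the particle. Its mean is therefore zero. *qed.*

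## Appendix B: Counterexamples

**Proof of Theorem 3, part 1.** The updates are convex combinations with $A_t<1$. So all biases stay nonnegative, and $a_t>0$ for all $t$. By (4)–(6), both $a_t$ and $b_{2,t}$ equal $a_\tau$ throughout the first run.

Consider a later sighting of feature 2, preceded by $k$ others. Its variance is $1/k$, so $A_t=k/(2k+1)$ and $K_t=1/(k+1)$. Put $D=b_{2,t-1}-a_{t-1}$. The step adds $A_tD$ to the pose bias and subtracts $\kappa D$ from the feature bias, where

$$\kappa=\frac1{k+1}\quad\text{if }t'=t-1,\qquad\qquad \kappa=\frac1{2k+1}\quad\text{if }t'=t.$$

It therefore multiplies $D$ by $1-A_t-\kappa$, which lies in $[0,\tfrac12]$ in both cases.

During run $j+1$ we have $k\ge4^j$, so $\kappa\le4^{-j}$. Let $b$ be the feature bias at the start of this run. At that moment $D\le b$, because the pose bias is positive. Throughout the run, the feature bias thus falls by at most

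$$4^{-j}\,b\,\left(1+\tfrac12+\tfrac14+\cdots\right)=2\cdot4^{-j}\,b.$$

It does not change between runs. Consequently, for all $t>\tau$,

$$b_{2,t}\ \ge\ a_\tau\prod_{j\ge1}\left(1-2\cdot4^{-j}\right)\ \ge\ a_\tau\Big(1-\sum_{j\ge1}2\cdot4^{-j}\Big)=\frac{a_\tau}{3}.\qquad\textit{qed.}$$

**Proof of Theorem 3, part 2.** Let

$$F=\begin{pmatrix}1/2&2\\0&1/4\end{pmatrix}=V\Lambda V^{-1},\qquad\Lambda=\operatorname{diag}(1/2,\,1/4).$$

The matrices $P=V(I-\Lambda)V^\top$ and $R=V\Lambda V^\top$ are positive definite, and $R(P+R)^{-1}=F$. With these covariances, a sighting of the anchor multiplies the pose bias by $F$, according to (4). The same construction applies to $F^\top$. Use the pair for $F$ in the first step of each period, the pair for $F^\top$ in the second, and $P_t=R_t=I$ in the third.

The second column of $F$ has length greater than 2. So $F^\top F$ has a unit eigenvector $v$ with eigenvalue $\sigma>4$. Take $a_0=v$. The two anchor sightings in a period multiply any multiple of $v$ by $\sigma$. In the third step the gains are multiples of the identity, and $A_t\le\tfrac12 I$ whenever (4) applies.

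By induction, $a_{3j-1}$, $a_{3j}$ and $b_{2,3j}$ are positive multiples of $v$, and the first two have length at least $2^j$. By (5) and (6), $b_{2,3j}$ is the arithmetic mean of $j$ of these pose biases, one from each period. Hence $\|b_{2,3j}\|\ge2^j/j$, which tends to infinity. The feature bias is constant between sightings, so $\|b_{2,t}\|\to\infty$. *qed.*
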